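\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{shapes}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}

\newcommand{\minr}{$\min$-R\xspace}
\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\Capa}{\mathit{Cap}}
\newcommand{\Pow}{\mathit{Pow}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Balancing heterogeneous sources in a smartgrid network: ETH-tight approximation bounds for tree topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how evenly the sources of a tree-shaped power distribution network can be loaded by an efficient algorithm. A configuration is an orientation of the links, and the flow entering a node is split equally among its incoming arcs. The problem \minr asks for a feasible orientation minimizing the difference between the largest and the smallest load of a source. Barth, Mautor, Watel and Weisser gave an approximation scheme with additive error, and stated that even exponential relative ratios are NP-hard to reach.

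We determine which productions make the problem hard. Let $n$ be the number of nodes, and let $\rho_t$ be the $t$-th largest production divided by the smallest one. Under the Exponential Time Hypothesis (ETH), for every large constant $t$, the ratio $1+\rho_t/n^t$ requires time $n^{\Omega(t)}$. This holds on trees of maximum degree 3, even if the productions are prescribed, up to a common factor, by an arbitrary polynomial-time rule using between $t$ and $n/4$ sources. We give a matching algorithm, with running time $n^{O(t)}$ times a polynomial in the input size.

The approximability is thus governed by the largest $h$ such that $h$ sources are at least $n^h$ times larger than the smallest source. If $h$ is bounded, there is an FPTAS with relative error. If $h$ tends to infinity along such a rule, ETH excludes every polynomial ratio in polynomial time. Our construction also repairs the proof of the earlier inapproximability theorem.
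\end{abstract}

\textit{Approximability, Exponential Time Hypothesis, Electrical network flow, Tree topology}

\section{Introduction}

A local distribution network may be fed by sources of very different sizes, from a rooftop panel to a connection with the transmission grid. The \emph{load} of a source is the fraction of its maximum production that is used. Keeping the loads close to each other shares the effort fairly and leaves every source with a similar margin in case of a failure.

Barth et al.~\cite{Barth2021} model this task as a graph orientation problem. They measure the imbalance by the \emph{load reserve}, the difference between the largest and the smallest load. Deciding whether a feasible orientation exists is NP-complete in general \cite{Barth2021} and polynomial on trees \cite{Barth2022}. The problem \minr of minimizing the load reserve is polynomial on rings \cite{Barth2021}. Other approximability results on distribution networks concern different objectives, such as power losses \cite{Wallisch2026} or fairness among consumers \cite{Hartman2025}.

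The closest work to ours is that of Barth, Mautor, Watel and Weisser \cite{Barth2023} on trees. They show that \minr is strongly NP-hard and that it has an FPTAS with additive error. For the relative error, their Theorem~4 states that no polynomial algorithm has ratio $2^{n^c}$ on trees with $n$ nodes, unless P = NP. To our knowledge, no relative guarantee is known, even for trees with identical sources. Such a guarantee is what matters when a network can be balanced well, since an additive error may then be much larger than the optimum.

This paper determines how far that inapproximability result extends. Let $\rho_t$ be the $t$-th largest production divided by the smallest one. We show that
\begin{center}
\emph{the time needed to reach the ratio $1+\rho_t/n^t$ is $n^{\Theta(t)}$,}
\end{center}
up to a polynomial factor in the input size. The upper bound (Theorem~\ref{theo:algo}) holds for all trees, demands and capacities. The lower bound (Theorem~\ref{theo:eth}) assumes ETH and a large constant $t$. It does not rely on specially chosen productions: it holds for every polynomial-time rule that prescribes, up to a common factor, the productions of between $t$ and $n/4$ sources.

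The two bounds single out one parameter, the largest $h$ with $\rho_h\geq n^h$ (Theorem~\ref{theo:index}). When $h$ is bounded, \minr has an FPTAS with relative error. This covers all networks whose productions are within a polynomial factor of each other, even after adding a bounded number of arbitrarily large sources. When $h$ tends to infinity along a rule as above, however slowly, ETH excludes every polynomial ratio in polynomial time. Small and large exceptions behave differently: one very small source among identical ones already makes the ratio $2^{n^c}$ NP-hard (Theorem~\ref{theo:np}). This last result also supplies a proof of \cite[Theorem~4]{Barth2023}. One step of the original argument fails, at least in the arXiv version, as we explain in Section~\ref{sec:hard}.

Section~\ref{sec:model} recalls the model and defines our parameters. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:algo} gives the matching algorithm.

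\section{Model}\label{sec:model}

We use the model of \cite{Barth2023}. The network is a tree $T=(V,E)$ with $n\geq 2$ nodes, partitioned into sources $S\neq\emptyset$, switches $W$ and sinks $P$. A source $s$ has a production $\Prod(s)\in\mathbb{N}^*$, a switch $w$ has a capacity $\Capa(w)\in\mathbb{N}$, and a sink $p$ has a demand $\Pow(p)\in\mathbb{N}$. A node of any type may have any degree. We set $\Pow(v)=0$ for $v\notin P$ and $\Pow(C)=\sum_{v\in C}\Pow(v)$. Numbers are written in binary, and $|\cJ|$ is the size of an instance $\cJ$.

\subsection{Flow and feasible orientations}

Given an orientation $\cO$ of $T$, let $\Gamma^+(v)$ be the set of successors of $v$. Let $\delta(v)$ be the in-degree of $v$, increased by one if $v$ is a source.

\begin{definition}
An orientation satisfies the \emph{demand constraints} if $\delta(v)\geq 1$ for all $v$. Its \emph{flow} $F$ is then defined by
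\begin{equation}\label{eq:flow}
\delta(v)\,F(v)=\Pow(v)+\sum_{w\in\Gamma^+(v)}F(w).
\end{equation}
Each arc entering $v$ carries $F(v)$, and a source $s$ supplies $F(s)$. The orientation is \emph{feasible} if it also satisfies the \emph{capacity constraints} $F(v)\leq\kappa(v,\delta(v))$, where $\kappa(v,\delta)$ is $\Prod(v)$ for a source, $\Capa(v)/\delta$ for a switch and $+\infty$ for a sink.
\end{definition}

For an arc $(u,v)$, we define the signed flows $x(u,v)=F(v)$ and $x(v,u)=-F(v)$. Summing \eqref{eq:flow} over a set $C$ of nodes gives the conservation law
\begin{equation}\label{eq:cons}
\sum_{s\in S\cap C}F(s)=\Pow(C)+\sum_{\substack{[u,v]\in E\\ u\in C,\ v\notin C}}x(u,v).
\end{equation}

\subsection{Optimization version}

The \emph{load} of a source $s$ is $F(s)/\Prod(s)$. The \emph{load reserve} $R(\cO)$ is the maximum load minus the minimum load.

\begin{problem}[\minr]
Given $T$, $\Prod$, $\Capa$ and $\Pow$, find a feasible orientation $\cO$ with minimum load reserve.
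\end{problem}

We write $R^*$ for the optimal value. An algorithm has ratio $\alpha$ if, whenever a feasible orientation exists, it returns one with $R(\cO)\leq\alpha R^*$. Multiplying all productions, capacities and demands by the same factor changes neither feasibility nor the loads.

Let $\lambda=\Pow(V)/\sum_{s\in S}\Prod(s)$. By \eqref{eq:cons} with $C=V$, this number is a weighted mean of the loads. Hence every feasible orientation satisfies
\begin{equation}\label{eq:mean}
|F(s)-\lambda\Prod(s)|\leq R(\cO)\,\Prod(s)\qquad\text{for all }s\in S.
\end{equation}

\subsection{Heterogeneity of the sources}

\begin{definition}
The \emph{profile} of an instance is the list $\pi_1\geq\dots\geq\pi_q$ of its productions, where $q=|S|$. For $1\leq t\leq q$, let $\rho_t=\pi_t/\pi_q$. The \emph{heterogeneity index} $h$ is the largest $t$ such that $\rho_t\geq n^t$, or $0$ if there is none.
\end{definition}

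As $\rho_q=1$, we always have $h<q$.

\begin{example}
If all the productions except the $b$ largest are within a factor $n^c$ of each other, then $h\leq\max(b,c)$. If the profile is $(\rho,\dots,\rho,1)$, then $h=\min(q-1,\lfloor\log_n\rho\rfloor)$.
\end{example}

\begin{definition}
A \emph{profile sequence} $\cP$ associates with each $n\geq4$ a list of positive integers $\pi_1\geq\dots\geq\pi_q$, with $1\leq q\leq n/4$, computable in time polynomial in $n$. An instance with $n$ nodes \emph{follows} $\cP$ if its profile is proportional to the $n$-th list. We write $q(n)$ and $h(n)$ for the number of sources and the index of those instances.
\end{definition}

\section{Hardness of approximation for prescribed productions}\label{sec:hard}

A large relative gap requires instances in which all the loads can be almost equal. The proof of \cite[Theorem~4]{Barth2023} starts from an NP-hardness construction, attaches a sink of large demand $H$ to all sources but one, and increases their productions by $H$. It then uses that feasibility is preserved and that these loads are close to 1.

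This step fails for a source with an entering arc. For instance, the source called $r_i$ there has production 4 and feeds a sink of demand 4. When it has an entering arc, that arc carries 2 and the load is $1/2$. After the modification, the arc carries $2+H/2$ and the load is still $1/2$. The choices of that construction are encoded by such arcs, so they change some loads by a factor 2 whatever $H$ is.

We encode the choices at the sinks instead. A path of sinks is fed from both ends, and the choice is the sink where the two flows meet. If one end is a large source, its load hardly depends on this choice. We keep two ideas from \cite[Theorem~3]{Barth2023}: an isolated source fixes the maximum load, and a capacity constraint bounds the flow of the least loaded source.

We reduce from $k$-SUM. An instance consists of $k\geq1$ lists of $L\geq2$ integers $0\leq a_{i,1}\leq\dots\leq a_{i,L}\leq U$, with $U\geq1$, and an integer $0\leq B\leq kU$. It is positive if $\sum_{i=1}^k a_{i,j_i}=B$ for some indices $j_1,\dots,j_k$.

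\begin{lemma}\label{lem:gap}
Let $\cI$ be a $k$-SUM instance and $\Delta=4k^2LU$. Let $\pi_1\geq\dots\geq\pi_q$ be any positive integers with $q\geq k+3$, and let $n\geq 3q+3kL$. In time polynomial in $n$ and in the size of these data, we can build a rational $r>0$ and an instance $\cJ$ of \minr such that:
\begin{itemize}
\item $\cJ$ has $n$ nodes, maximum degree 3, a profile proportional to $(\pi_1,\dots,\pi_q)$ and a feasible orientation;
\item if $\cI$ is positive, then $R^*\leq r$;
\item if $\cI$ is negative, then $R^*\geq r\,(1+\rho_{k+1}/\Delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first encode each list by a path, then assemble the paths, and finally bound the load reserve in both cases.

\paragraph{Encode the lists}
We add a list number $0$ made of $L_0=kL$ zeros, and set $L_i=L$ for $1\leq i\leq k$. Let
\[
Z=kU,\quad \Omega=4k\Delta,\quad J=kL+1,\quad X=(k+1)\Omega+(2J-k-1)Z+B.
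\]
Note that $X\geq(k+1)\Omega\geq8\Delta$. For $0\leq i\leq k$, let $e_{i,0}=0$ and $e_{i,j}=a_{i,j}-e_{i,j-1}$ for $1\leq j\leq L_i$. As the lists are sorted, an induction gives $0\leq e_{i,j}\leq a_{i,j}\leq U$.

The \emph{leg} number $i$ is a path $w_i,p_{i,0},p_{i,1},\dots,p_{i,L_i},g_i$. Here $w_i$ is a switch, $g_i$ is a source, and the other nodes are sinks with demands
\[
\Pow(p_{i,0})=\Omega,\qquad \Pow(p_{i,j})=2(Z+e_{i,j}-e_{i,j-1})\geq0\quad(j\geq1).
\]
The total demand of $p_{i,1},\dots,p_{i,j}$ is $2jZ+2e_{i,j}$, which is at most $\Delta$. We say that the leg \emph{meets at} $j$ if all its edges are directed toward $p_{i,j}$. We write $x_i=x(w_i,p_{i,0})$.

If the leg meets at $j$, then $p_{i,j}$ receives half of its demand from each side. For $j=0$ this gives $x_i=\Omega/2$. For $j\geq1$, the source $g_i$ sends at most $\Delta$ into the leg, and
\begin{align*}
x_i&=\Omega+2(j-1)Z+2e_{i,j-1}+(Z+e_{i,j}-e_{i,j-1})\\
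&=\Omega+(2j-1)Z+a_{i,j}\ \leq\ \Omega+\Delta.
\end{align*}
So, if each leg $i$ meets at some $j_i\geq1$,
\begin{equation}\label{eq:sum}
\sum_{i=0}^k x_i-X=2Z\Big(\sum_{i=0}^k j_i-J\Big)+\Big(\sum_{i=1}^k a_{i,j_i}-B\Big).
\end{equation}
The last term has absolute value at most $Z$.

\begin{fact}\label{fact:leg}
Assume that $\cI$ is negative, that the demand constraints hold, and that no edge of a leg enters its source $g_i$. Then $|\sum_{i=0}^k x_i-X|\geq1$.
\end{fact}
\begin{proof}
Every sink has an entering arc, so the edges of leg $i$ directed toward $g_i$ form a prefix of the leg. This prefix is not the whole leg. Either it is empty and $x_i\leq0$, or the leg meets at some $j_i\geq0$.

If $x_i\leq\Omega/2$ for some $i$, the sum is at most $\Omega/2+k(\Omega+\Delta)=(k+1)\Omega-k\Delta\leq X-1$. Otherwise \eqref{eq:sum} applies. Its first term is a multiple of $2Z$, and its last term is a nonzero integer of absolute value at most $Z$. Their sum is a nonzero integer.
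\end{proof}

\paragraph{Build the instance}
We scale the productions so that the smallest one is $2X$, and set
\[
r=\frac{\Delta}{2X\rho_{k+1}}\leq\frac1{16}.
\]
\begin{itemize}
\item The smallest production is given to a source $s$. We add the path $s,w_0,\dots,w_k$, called the \emph{spine}, and give capacity $X$ to each $w_i$.
\item The $k+1$ largest productions are given to $g_0,\dots,g_k$, so that $\Prod(g_i)\geq 2X\rho_{k+1}=\Delta/r$. We attach to $g_i$ a leaf, which is a sink of demand $\Prod(g_i)/2$.
\item We attach to $w_k$ a path called the \emph{tail}. For each of the $q-k-2\geq1$ remaining productions, it contains three consecutive nodes: a switch of capacity 0, a source $s'$ with that production, and a sink of demand $(\frac12+r)\Prod(s')$.
\end{itemize}
This uses $3q+2kL+k-1\leq n$ nodes. We extend the tail with sinks of demand 0 until there are $n$ nodes. Figure~\ref{fig:red} shows the tree, which has maximum degree 3. Multiplying all numbers by $\pi_q\pi_{k+1}$ makes them integers. We carry out the analysis before this multiplication.

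\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.35,yscale=1.15,
so/.style={draw,regular polygon,regular polygon sides=3,inner sep=2pt},
sw/.style={draw,circle,inner sep=3pt},
si/.style={draw,rectangle,inner sep=4pt}]
\node[so,label=above:$s$] (s) at (-1.1,2) {};
\node[sw,label=above:$w_0$] (w0) at (0,2) {};
\node[si,label=above:{$p_{0,0}$}] (a0) at (1,2) {};
\node[si,label=above:{$p_{0,1}$}] (a1) at (2,2) {};
\node[si,label=above:{$p_{0,L_0}$}] (a2) at (4,2) {};
\node[so,label=above:$g_0$] (a3) at (5,2) {};
\node[si] (a4) at (6,2) {};
\node[sw,label=left:$w_k$] (wk) at (0,0.8) {};
\node[si,label=above:{$p_{k,0}$}] (b0) at (1,0.8) {};
\node[si,label=above:{$p_{k,1}$}] (b1) at (2,0.8) {};
\node[si,label=above:{$p_{k,L_k}$}] (b2) at (4,0.8) {};
\node[so,label=above:$g_k$] (b3) at (5,0.8) {};
\node[si] (b4) at (6,0.8) {};
\node[sw,label=below:$0$] (c0) at (0,-0.1) {};
\node[so] (c1) at (1,-0.1) {};
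\node[si] (c2) at (2,-0.1) {};
\node[sw,label=below:$0$] (c3) at (3,-0.1) {};
\node[so] (c4) at (4,-0.1) {};
\node[si] (c5) at (5,-0.1) {};
\draw (s)--(w0)--(a0)--(a1) (a2)--(a3)--(a4);
\draw (wk)--(b0)--(b1) (b2)--(b3)--(b4);
\draw (wk)--(c0)--(c1)--(c2)--(c3)--(c4)--(c5);
\draw[dotted] (w0)--(wk) (a1)--(a2) (b1)--(b2) (c5)--(6,-0.1);
\end{tikzpicture}
\caption{The instance $\cJ$, with the tail at the bottom. Triangles are sources, circles are switches and squares are sinks.}
\label{fig:red}
\end{figure}

\paragraph{Feasible orientations and positive instances}
Choose indices $1\leq j_i\leq L_i$ and let leg $i$ meet at $j_i$. Direct both edges of each switch of capacity 0 toward that switch, and all the remaining edges away from $s$. The demand constraints hold. The sources of the tail have load $\frac12+r$, each $g_i$ has a load in $[\frac12,\frac12+r]$, and $F(s)=\sum_i x_i$. This orientation is feasible as soon as $\sum_i x_i\leq X$.

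If all the indices are 1, then $\sum_i j_i=k+1<J$, and \eqref{eq:sum} shows that the orientation is feasible. If $\cI$ has a solution $j_1,\dots,j_k$, take $j_0=J-\sum_{i=1}^k j_i$, which lies between 1 and $L_0$. Then $\sum_i x_i=X$ by \eqref{eq:sum}, the load of $s$ is $\frac12$, and the load reserve is $r$.

\paragraph{Negative instances}
Assume that $\cI$ is negative and let $\cO$ be feasible. No flow enters or leaves a switch of capacity 0. By \eqref{eq:cons}, each source of the tail therefore has load $\frac12+r$, and $F(s)=\sum_i x_i$. We also have $F(s)\leq X$: either the edge $[s,w_0]$ enters $s$ and $F(s)=0$, or $F(s)=F(w_0)\leq\Capa(w_0)$.

Suppose that the last edge of leg $i$ enters $g_i$. The other edge of $g_i$ enters its leaf, so $\delta(g_i)=2$ and the load of $g_i$ is $\frac14$. If this happens for no leg, Fact~\ref{fact:leg} gives $F(s)\leq X-1$. In both cases some load is at most $\frac12-\frac1{2X}$. Hence
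\[
R(\cO)\geq r+\frac1{2X}=r\Big(1+\frac{\rho_{k+1}}{\Delta}\Big).\qedhere
\]
\end{proof}

The first consequence contains the statement of \cite[Theorem~4]{Barth2023}.

\begin{theorem}\label{theo:np}
Let $c\in\mathbb{N}$ and $0<\xi<1$. Unless P = NP, no polynomial algorithm for \minr has ratio $2^{n^c}$, and none has ratio $\rho_1^{1-\xi}$, even on trees of maximum degree 3 where all sources but one have the same production. Moreover, \minr is NP-hard when all the productions are equal.
\end{theorem}
\begin{proof}
A Subset Sum instance with positive integers $a_1,\dots,a_k$ is a $k$-SUM instance with the lists $(0,a_i)$. We apply Lemma~\ref{lem:gap} with $q=k+3$, $n=3q+6k$ and the profile $(\rho,\dots,\rho,1)$. Any ratio smaller than $1+\rho/\Delta$ decides the instance. For the three claims, take respectively $\rho=\Delta2^{n^c}$, $\rho=\Delta^{\lceil1/\xi\rceil}$ and $\rho=1$. These integers have polynomially many bits.
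\end{proof}

\begin{remark}
If the degree is not bounded, the ratio $2^{n^c}$ is NP-hard without any switch. Delete the tail, contract the spine into $s$, and let $\Prod(g_i)=2X\rho$ and $r=\Delta/(2X\rho)$. A positive instance still gives $R^*\leq r$. The total demand of the legs lies between $X$ and $X+(k+1)\Delta$, so $\lambda\in[\frac12,\frac12+r]$. For a negative instance, either some $g_i$ has load $\frac14$, or $|F(s)-X|\geq1$ by Fact~\ref{fact:leg}. Then \eqref{eq:mean} gives $R^*\geq\frac1{2X}-r=r(\rho/\Delta-1)$, and we take $\rho=\Delta(2^{n^c}+2)$.
\end{remark}

We now turn to arbitrary profiles. ETH asserts that, for some $\mu>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\mu v})$. By the sparsification lemma \cite{IPZ2001}, the same then holds with $v+m$ in place of $v$, where $m$ is the number of clauses. The textbook reduction \cite[Section~34.5.5]{CLRS} turns such a formula into a Subset Sum instance with $2(v+m)$ integers of at most $v+m$ decimal digits. This gives the following known fact.

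\begin{fact}\label{fact:eth}
Under ETH, there is $\gamma>0$ such that Subset Sum with $\nu$ nonnegative integers smaller than $4^\nu$ cannot be decided in time $O(2^{\gamma\nu})$.
\end{fact}

\begin{theorem}\label{theo:eth}
Under ETH, there is an absolute constant $c>0$ with the following property. For every profile sequence $\cP$ and every $d\in\mathbb{N}$, there is $t_0$ such that, for every constant $t\geq t_0$ with $q(n)\geq t$ for all large $n$, no algorithm running in time $O(n^{ct}|\cJ|^d)$ has ratio
\[
1+\frac{\rho_t}{n^t}
\]
for all large $n$ on the instances of maximum degree 3 that follow $\cP$.
\end{theorem}
\begin{proof}
Let $c=\gamma/4$, and suppose that such an algorithm exists for some $t\geq8$. Let $k=\lfloor t/2\rfloor-1$, so that $k+3\leq2k+2\leq t\leq3k$.

Consider a Subset Sum instance as in Fact~\ref{fact:eth}, with $\nu$ large. After adding fewer than $k$ zeros, we may assume that $k$ divides $\nu$. As in the usual lower bound for $k$-SUM \cite{PW2010}, we split the integers into $k$ groups of equal size and list the $L=2^{\nu/k}$ subset sums of each group. This gives an equivalent $k$-SUM instance with $U=\nu4^\nu=\nu L^{2k}$ (a target larger than $U$ is rejected at once).

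Let $n=12kL$. Since $k+3\leq q(n)\leq n/4$, Lemma~\ref{lem:gap} applies to the $n$-th list of $\cP$. It yields an instance $\cJ$ that follows $\cP$. As $\nu\leq kL$,
\[
\Delta=4k^2\nu L^{2k+1}\leq4k^3L^{2k+2}<n^{2k+2}\leq n^t.
\]
Together with $\rho_t\leq\rho_{k+1}$, this gives $1+\rho_t/n^t<1+\rho_{k+1}/\Delta$. The load reserve of the orientation returned for $\cJ$ therefore decides the Subset Sum instance.

For large $n$, the $k$-SUM instance has at most $n$ integers of at most $n$ bits. So the size of $\cJ$, and the time needed to build $\cJ$ and to evaluate an orientation, are at most $n^b$, where $b$ depends only on $\cP$. As $n=O(2^{\nu/k})$, the total time is
\[
O\big(n^{ct+(d+1)b}\big)=O\big(2^{\nu(3c+(d+1)b/k)}\big).
\]
This contradicts Fact~\ref{fact:eth} as soon as $k\geq4(d+1)b/\gamma$, a condition on $t$ that depends only on $\cP$ and $d$.
\end{proof}

\section{Approximability of \minr with a relative ratio}\label{sec:algo}

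In this section, we show that Theorem~\ref{theo:eth} is optimal up to the value of $c$. We fix an integer $1\leq t\leq q$ and a rational $\varepsilon>0$, which may be large. The encoding of $\varepsilon$ is counted in $|\cJ|$.

The scheme of \cite{Barth2023} rounds the flows, in the manner of \cite{Ibarra1975}, to polynomially many values spread over their whole range. For a ratio $1+\varepsilon$ we need a precision of about $\varepsilon R^*\pi_q$, and $R^*$ may be exponentially small. However, \eqref{eq:mean} shows that a small optimum also confines the flows to short intervals. The length of these intervals and the required precision are both proportional to $R^*$, so the number of rounded values does not depend on $R^*$.

We first locate the intervals, then round the flow inside them, and finally search for an orientation by dynamic programming.

\subsection{Estimating the flow of the sources}

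Inequality \eqref{eq:mean} is too weak for the largest sources. The next lemma uses the equal splitting rule to deduce their flows from those of the other sources.

\begin{lemma}\label{lem:estimate}
In time $n^{4t}|\cJ|^{O(1)}$, we can compute a set $Y$ of at most $n^{4t}$ vectors of $\mathbb{Q}^S$, each of polynomial size, such that for every feasible orientation $\cO$ some $y\in Y$ satisfies
\[
\sum_{s\in S}|F(s)-y(s)|\leq n^2\,\pi_t\,R(\cO).
\]
\end{lemma}
\begin{proof}
Let $H$ be a set of $t-1$ sources with the largest productions. For $s\in S\setminus H$ we always take $y(s)=\lambda\Prod(s)$. Given a feasible orientation $\cO$, \eqref{eq:mean} gives
\[
D:=\sum_{s\in S\setminus H}|F(s)-y(s)|\leq n\,\pi_t\,R(\cO).
\]
If $H$ is empty, we are done. Otherwise, let $K$ be the smallest subtree of $T$ containing $H$.

\paragraph{Estimate when the orientation of $K$ is known}
For $v\in K$, let $C_v$ be the component containing $v$ after the edges of $K$ are deleted from $T$. These sets partition $V$, and $v$ is the only node of $K$ in $C_v$. Let
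\[
b(v)=\Pow(C_v)-\sum_{s\in(S\setminus H)\cap C_v}F(s),
\]
and define $\hat b(v)$ in the same way with $y(s)$ in place of $F(s)$. Then $\hat b$ does not depend on $\cO$, and $\sum_{v\in K}|b(v)-\hat b(v)|\leq D$.

Let $\Gamma_K^+(v)$ be the set of successors of $v$ in $K$. Let $\delta_K(v)$ be its in-degree in $K$, increased by one if $v\in H$. Equation \eqref{eq:cons} for $C_v$ reads
\[
\delta_K(v)F(v)=b(v)+\sum_{w\in\Gamma_K^+(v)}F(w).
\]
For the nodes with $\delta_K(v)\geq1$, define $\hat F(v)$ by the same recurrence with $\hat b$ in place of $b$. This is possible because every $w\in\Gamma^+_K(v)$ has $\delta_K(w)\geq1$. In a tree, the sets of nodes reachable from distinct successors of $v$ are disjoint. By induction, $|F(v)-\hat F(v)|$ is thus at most the sum of $|b(w)-\hat b(w)|$ over the nodes $w$ reachable from $v$ in $K$, including $v$. This sum is at most $D$. Setting $y(s)=\hat F(s)$ for $s\in H$ gives a total error of at most $tD\leq n^2\pi_tR(\cO)$.

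\paragraph{Enumerate the estimates}
If $|H|=1$, then $K$ has no edge and there is one vector $y$. Otherwise, call a node of $K$ a \emph{key} if it belongs to $H$ or has degree at least 3 in $K$. All the leaves of $K$ are in $H$, so there are at most $2|H|-2$ keys. They cut $K$ into fewer than $2t$ paths.

For each path and each of its two ends, the \emph{run} is the longest directed subpath starting at that end. It may have length 0. The list of the lengths of all runs takes at most $n^{4t}$ values. This list determines the direction of the edges of each run. It also determines the direction of the next edge of the path, if there is one, since that edge points backward.

A node reachable from $H$ in $K$ is a key or lies on a run. The list therefore determines the direction of all the edges of $K$ incident to such nodes, and these directions determine $\hat F$ on $H$. We enumerate all lists, discard those that prescribe conflicting directions or impossible lengths, direct the remaining edges of $K$ arbitrarily, and compute $y$. The coordinates have a common denominator at most $n^n\sum_s\Prod(s)$, so their size is polynomial.
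\end{proof}

\subsection{Rounding the flow around an estimate}

We root $T$ at any node and write $T_v$ for the subtree rooted at $v$. Fix $y\in Y$ and a rational $r>0$, which is a guess for $R^*$. Let
\[
\omega=n^2\pi_t\,r,\qquad \eta=\frac{\varepsilon\,\pi_q\,r}{6n^2},\qquad N=\frac{2\omega}{\eta}+2=\frac{12n^4\rho_t}{\varepsilon}+2.
\]
For a node $v$ with parent $u$, we estimate the signed flows by
\[
\hat x(u,v)=\Pow(T_v)-\sum_{s\in S\cap T_v}y(s),\qquad \hat x(v,u)=-\hat x(u,v).
\]
For any two neighbors $u$ and $v$, let $A(u,v)$ be the set of multiples of $\eta$ in $[\hat x(u,v)-\omega-\eta,\ \hat x(u,v)+\omega]$. For a source $s$, let $A(s)$ be the set of multiples of $\eta$ in $[y(s)-\omega-\eta,\ y(s)+\omega]$. Each of these sets has at most $N$ elements.

\begin{definition}
Let $\cO$ satisfy the demand constraints, and let $\alpha\leq\beta$. An \emph{$(\alpha,\beta)$-labelling} of $\cO$ gives each node $v$ a label $\ell(v)$ such that:
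\begin{enumerate}
\item[(L1)] $\ell(v)\in A(u,v)$ for every arc $(u,v)$;
\item[(L2)] if $v$ is a source, then $\ell(v)\in A(v)$ and $\alpha\leq\ell(v)/\Prod(v)\leq\beta$;
\item[(L3)] $\big|\delta(v)\ell(v)-\Pow(v)-\sum_{w\in\Gamma^+(v)}\ell(w)\big|\leq n\eta$.
\end{enumerate}
\end{definition}

Every node is a source or has an entering arc, so it has at most $nN$ possible labels.

\begin{lemma}\label{lem:sound}
If a feasible orientation $\cO$ has an $(\alpha,\beta)$-labelling, then $R(\cO)\leq\beta-\alpha+2n^2\eta/\pi_q$.
\end{lemma}
\begin{proof}
By \eqref{eq:flow}, (L3) and $\delta(v)\geq1$,
\[
|\ell(v)-F(v)|\leq n\eta+\sum_{w\in\Gamma^+(v)}|\ell(w)-F(w)|.
\]
By induction, $|\ell(v)-F(v)|$ is at most $n\eta$ times the number of nodes reachable from $v$, hence at most $n^2\eta$. By (L2), every load is then within $n^2\eta/\pi_q$ of the interval $[\alpha,\beta]$.
\end{proof}

\begin{lemma}\label{lem:complete}
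Let $\cO$ be feasible with $R(\cO)\leq r$, and let $y$ be a vector given for $\cO$ by Lemma~\ref{lem:estimate}. Then $\cO$ has an $(\alpha,\beta)$-labelling with $\beta-\alpha\leq R(\cO)+\eta/\pi_q$, where $\alpha$ and $\beta$ belong to $\Lambda=\{a/\Prod(s): s\in S,\ a\in A(s)\}$.
\end{lemma}
\begin{proof}
We have $\sum_s|F(s)-y(s)|\leq\omega$. By \eqref{eq:cons} applied to the rooted subtrees, $|x(u,v)-\hat x(u,v)|\leq\omega$ for all neighbors $u$ and $v$. Let $\ell(v)=\eta\lfloor F(v)/\eta\rfloor$, and let $\alpha$ and $\beta$ be the extreme values of $\ell(s)/\Prod(s)$. Then (L1), (L2) and the bound on $\beta-\alpha$ hold. Rounding decreases each side of \eqref{eq:flow} by an amount between $0$ and $n\eta$, which gives (L3).
\end{proof}

\subsection{Computing a feasible orientation with a labelling}

The labels only control the loads. Feasibility must be checked with the exact flow. For this we use the technique of \cite{Barth2022} and \cite[Section~5.3]{Barth2023}: for each label, we keep the smallest exact flow that a subtree can request and the largest one that it can deliver.

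\begin{lemma}\label{lem:dp}
Given $y$, $r$, $\alpha$ and $\beta$ of polynomial size, we can find a feasible orientation that has an $(\alpha,\beta)$-labelling, or decide that there is none, in time polynomial in $|\cJ|$ and $N$.
\end{lemma}
\begin{proof}
Let $v$ be a node with parent $u$. A \emph{partial solution} at $v$ orients $T_v$ and $[u,v]$, and labels $T_v$, so that the nodes of $T_v$ satisfy the demand constraints and (L1)--(L3). If it contains the arc $(v,u)$, it also specifies a label $\ell(u)\in A(v,u)$, which is used in (L3) at $v$. In that case the flows in $T_v$ are nondecreasing affine functions of the value $f\geq0$ carried by $(v,u)$.

\paragraph{Functions $i$ and $o$}
\begin{itemize}
\item Let $i(v,a)$ be the minimum of $F(v)$ over the partial solutions with the arc $(u,v)$ and $\ell(v)=a$ that satisfy the capacity constraints in $T_v$. It is $+\infty$ if there is none.
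\item Let $o(v,a)$ be the maximum $f\geq0$ for which some partial solution with the arc $(v,u)$ and $\ell(u)=a$ satisfies the capacity constraints in $T_v$. It is $-\infty$ if there is none, in particular if $a\notin A(v,u)$.
\end{itemize}
The maximum exists: there are finitely many partial solutions, the constraints are closed, and \eqref{eq:cons} bounds $f$ by the total production. A partial solution attaining it satisfies the capacity constraints for every $f\in[0,o(v,a)]$. Each finite value of $i$ is the flow of an orientation. Each finite value of $o$ solves one affine equation $F(w)=\kappa(w,\delta(w))$. All these values therefore have polynomial size.

\paragraph{Recurrence}
Assume that $i$ and $o$ are known for the children of $v$. We enumerate:
\begin{itemize}
\item the direction of the parent edge, if any, and $\ell(u)\in A(v,u)$ if this edge leaves $v$;
\item a label $\ell(v)$ satisfying (L2), and (L1) for the parent edge if it enters $v$;
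\item the number $d$ of children whose edge enters $v$, such that $\delta(v)\geq1$;
\item a threshold $\theta$, which is $+\infty$ or a finite value $o(w,\ell(v))$ for a child $w$.
\end{itemize}
Each child $w$ is then either \emph{entering}, which is allowed if $o(w,\ell(v))\geq\theta$ and costs nothing, or \emph{leaving} with a label $\ell(w)\in A(v,w)$, which costs $i(w,\ell(w))$. Let $Q$ be the minimum total cost of a choice that has exactly $d$ entering children and satisfies (L3) at $v$. We discard the case if $Q=+\infty$. Let $z=\min(\theta,\kappa(v,\delta(v)))$.

If the parent edge enters $v$, or if $v$ is the root, we retain the candidate $(\Pow(v)+Q)/\delta(v)$ provided that it is at most $z$. If the parent edge leaves $v$, then $v$ is a source or $d\geq1$, so $z$ is finite. We then retain the candidate $\delta(v)z-\Pow(v)-Q$ provided that it is nonnegative. We claim that $i(v,a)$ is the smallest candidate of the first kind with $\ell(v)=a$, and that $o(v,a)$ is the largest candidate of the second kind with $\ell(u)=a$.

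Given a retained candidate, take the union of partial solutions attaining the values of $i$ and $o$ used for the children. For the first kind, $F(v)$ equals the candidate. For the second kind, $F(v)=z$ when $f$ equals the candidate. In both cases $0\leq F(v)\leq z$. So the capacity constraint holds at $v$, and in the subtree of each entering child since $z\leq\theta$. Every retained candidate is therefore attained.

Conversely, consider a partial solution at $v$ that satisfies the capacity constraints. Use its directions and labels, and let $\theta$ be the minimum of $o(w,\ell(v))$ over its entering children, or $+\infty$ if there is none. Then $F(v)\leq z$, and $Q$ is at most the sum of $F(w)$ over its leaving children. By \eqref{eq:flow}, the corresponding candidate is retained and is at least as good as this partial solution. This proves the claim. The same two arguments show that the required orientation exists if and only if a candidate is retained at the root. It is recovered by backtracking.

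\paragraph{Computation of $Q$}
We scan the children in a fixed order. A state consists of the number $d'$ of entering children seen so far and the sum $\sigma$ of the labels of the leaving ones. For each state we keep the minimum cost. The final state suffices to check $d'=d$ and (L3).

The number $\sigma-d'\ell(v)$ is a multiple of $\eta$ and has one term for each scanned child $w$. This term is $\ell(w)\in A(v,w)$, or $-\ell(v)$ with $\ell(v)\in A(w,v)$. In both cases it is within $\omega+\eta$ of $\hat x(v,w)$. Hence, at each step, $\sigma-d'\ell(v)$ is within $n(\omega+\eta)$ of a fixed number. There are thus $O(n^2N)$ states per step, each with at most $N+1$ transitions. The number of enumerated cases at $v$ is also polynomial in $n$ and $N$, which ends the proof.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{theo:algo}
Given an instance $\cJ$ of \minr, an integer $1\leq t\leq q$ and a rational $\varepsilon>0$, the ratio $1+\varepsilon$ can be reached in time
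\[
n^{4t}\,\big(|\cJ|+\rho_t/\varepsilon\big)^{O(1)}.
\]
In particular, the ratio $1+\rho_t/n^t$ can be reached in time $n^{O(t)}|\cJ|^{O(1)}$. The hidden constants are absolute.
\end{theorem}
\begin{proof}
By \eqref{eq:flow}, the flows of an orientation have the common denominator $\prod_v\delta(v)\leq n^n$. A nonzero load reserve therefore lies in $[\tau,1]$, where $\tau=1/(n^n\pi_1^2)$.

We try $r=1,\frac12,\frac14,\dots$, up to and including the first value below $\tau/(1+\varepsilon)$. For each $r$, each $y\in Y$ and all $\alpha\leq\beta$ in $\Lambda$, we apply Lemma~\ref{lem:dp}. We return the orientation found with the smallest load reserve. There are polynomially many values of $r$, and $|\Lambda|\leq nN$, so the running time is as stated.

Assume that a feasible orientation exists, and consider a tried value $r\geq R^*$. Lemma~\ref{lem:complete}, applied to an optimal orientation, shows that some call with $\beta-\alpha\leq R^*+\eta/\pi_q$ succeeds. By Lemma~\ref{lem:sound}, it returns a feasible orientation $\cO$ with
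\[
R(\cO)\leq R^*+\frac{3n^2\eta}{\pi_q}=R^*+\frac{\varepsilon r}{2}.
\]
If $R^*>0$, some tried value satisfies $R^*\leq r<2R^*$, and $R(\cO)\leq(1+\varepsilon)R^*$. If $R^*=0$, the last value of $r$ gives $R(\cO)<\tau$, hence $R(\cO)=0$. The second statement is the case $\varepsilon=\rho_t/n^t$.
\end{proof}

We can now express both bounds with the heterogeneity index.

\begin{theorem}\label{theo:index}
\hfill
\begin{enumerate}
\item On instances of index $h$, the ratio $1+\varepsilon$ can be reached in time $n^{O(h)}(|\cJ|+1/\varepsilon)^{O(1)}$. In particular, \minr has an FPTAS on every class of instances of bounded index.
\item Let $\cP$ be a profile sequence with $h(n)\to\infty$, and let $a\in\mathbb{N}$. Under ETH, no polynomial algorithm has ratio $n^a$ on the instances of maximum degree 3 that follow $\cP$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Theorem~\ref{theo:algo} with $t=h+1\leq q$. By definition of $h$, we have $\rho_t<n^{h+1}$.

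For the second part, suppose that such an algorithm runs in time $O(|\cJ|^d)$. Take an integer $t\geq t_0$, with $t_0$ given by Theorem~\ref{theo:eth}. For all large $n$ we have $h(n)\geq t+a$, so $q(n)\geq t$ and $\rho_t\geq\rho_{h(n)}\geq n^{t+a}$. Then $n^a\leq1+\rho_t/n^t$, which contradicts Theorem~\ref{theo:eth}.
\end{proof}

\begin{remark}
If $h(n)$ is nondecreasing, one of the two cases applies. Under ETH, the instances following such a sequence either admit an FPTAS or admit no polynomial ratio in polynomial time. By Theorem~\ref{theo:np}, unless P = NP, the FPTAS cannot be replaced by an exact polynomial algorithm on the instances of index~0.
\end{remark}

\section{Conclusion}

We have shown that the relative approximability of the load reserve on trees is governed by the productions of the sources. The ratio $1+\rho_t/n^t$ can be reached in time $n^{O(t)}|\cJ|^{O(1)}$. Under ETH and for large constant $t$, this exponent is optimal up to a constant factor for every profile sequence with at least $t$ sources. In particular, the exponential inapproximability stated in \cite{Barth2023} holds, but it disappears when all but a bounded number of the sources are within a polynomial factor of the smallest one.

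We have not tried to optimize the constant in the exponent, nor the degree of the polynomial in $\rho_t/\varepsilon$, and both would matter in an implementation. Our lower bound also uses trees in which at most a quarter of the nodes are sources. It would be interesting to know whether it remains true when almost every node is a source.

\end{document}
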